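# Universal Orders for the Viscosity Approximation Method and an Ergodic Theorem for Noncommuting Smooth Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one sequence $w_1,w_2,\dots$ of positive integers with the following property. Let $T_1,T_2,\dots$ be nonexpansive mappings of a Hilbert space with a common fixed point, each of them averaged or Fréchet differentiable at that point. Then, under the usual conditions on the parameters, the viscosity iteration that applies $T_{w_n}$ at step $n$ converges strongly to a common fixed point. No relaxation, commutativity or summability condition on the mappings is needed. Without the viscosity term, the Cesàro means converge weakly. If the derivatives are uniformly Lipschitz, the residuals of these means decay at a dimension-free polynomial rate, whereas the worst-case rate of a random order is at best logarithmic. Among orders in which large indices are rare, we characterize those with this strong convergence property. For two or more mappings no periodic order has it, and no order works for all nonsmooth mappings. We apply the results to common solutions of variational inclusions, equilibrium problems and fixed point problems.

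## 1. Introduction

Throughout, $H$ is a real Hilbert space and $\operatorname{Fix}(T)$ is the fixed point set of $T:H\to H$. A mapping is *nonexpansive* if it is 1-Lipschitz. It is *averaged* if it equals $(1-a)I+aS$ with $0<a<1$ and $S$ nonexpansive.

The equilibrium problem for $F:H\times H\to\mathbb R$ asks for $x$ such that $F(x,y)\ge0$ for all $y$. Its solution set is $EP(F)$. Let $M$ be maximal monotone, with resolvents $J_{M,\lambda}=(I+\lambda M)^{-1}$, and let $A:H\to H$ be $\alpha$-inverse-strongly monotone, so that $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. The solution set of the variational inclusion $0\in Ax+Mx$ is $I(A,M)$.

We fix a contraction $f$ of $H$ with constant $\beta\in(0,1)$, a bounded self-adjoint operator $B\ge\bar\gamma I$ with $\bar\gamma>0$, and $0<\gamma<\bar\gamma/\beta$. A sequence $\{\alpha_n\}\subset[0,1]$ is *admissible* if
$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad\sum_n|\alpha_{n+1}-\alpha_n|<\infty .$$
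The *viscosity point* of a nonempty closed convex set $\Omega$ is the unique $z\in\Omega$ with
$$\langle (B-\gamma f)z,x-z\rangle\ge0,\qquad x\in\Omega. \tag{1.1}$$

Building on [2–4], Plubtieng and Sriprad [1] studied the scheme
$$\begin{gathered}F(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad(y\in H),\qquad y_n=J_{M,\lambda}(u_n-\lambda Au_n),\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)S_ny_n .\end{gathered}\tag{1.2}$$
Among their hypotheses are $0<\lambda\le2\alpha$ and the condition from [3] that $\sum_n\sup_{x\in K}\|S_{n+1}x-S_nx\|<\infty$ for bounded $K$. Their conclusion is strong convergence to the viscosity point of $\bigcap_n\operatorname{Fix}(S_n)\cap EP(F)\cap I(A,M)$.

The value $\lambda=2\alpha$ must be excluded from that statement. Take $H=\mathbb R$, $F=0$, $M=0$, $A=B=I$, $\lambda=2$, $S_n=-I$, $\gamma=1$ and $f\equiv1$. The only common solution is $0$, but $x_{n+1}=\alpha_n+(1-\alpha_n)x_n\to1$.

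The example shows the basic obstacle in common fixed point problems: a product of nonexpansive mappings can have fixed points that its factors do not share. There are three standard ways around it. Bauschke's theorem on cyclic iteration [5] excludes it by hypothesis; see [6] for quantitative results on that scheme. A second way is to replace the mappings by convex combinations, as in [3, 7] and [1, Corollary 3.3]. Finally, extensions of Baillon's ergodic theorem [8] to several mappings assume commutativity or amenability [9].

This paper asks whether the *order* in which the mappings are applied can remove the obstacle by itself. For a sequence of indices $w=(w_n)$, consider
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)T_{w_n}x_n. \tag{1.3}$$
We work with *rigid* families (Definition 2.5). They include every family of nonexpansive mappings that have a common fixed point and are each averaged or Fréchet differentiable there. We prove the following.

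1. One explicit order makes (1.3) converge strongly to the viscosity point for every countable rigid family and every admissible $\{\alpha_n\}$. Along the same order the analogue of Baillon's theorem holds. Under a uniform quantitative form of rigidity, the residuals of the means decay polynomially (Theorem 3.5).
2. An order in which large indices are rare works for all rigid families if and only if it works for orthogonal operators. This happens exactly when a certain discrepancy of its finite segments tends to zero (Theorem 3.2).
3. For two or more mappings, periodic orders fail, random orders have no polynomial worst-case rate, and without rigidity every order fails (Proposition 3.6).

For linear isometries the qualitative phenomenon has a history. Veech [10] found index sequences along which partial products equidistribute in every compact group, and Losert and Rindler [11] studied the related mean ergodic property for unitary representations. To our knowledge the nonlinear results are new, and the polynomial rate is new even for orthogonal operators.

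Our construction borrows two devices. One is the generator of Impagliazzo, Nisan and Wigderson [12], with expanders of constant degree as in the derandomized squaring of Rozenman and Vadhan [13]. The other is the insertion of spacers in the manner of Chacon [14]. Hoza, Pyne and Vadhan [15] observed, for permutation branching programs, that this generator can outperform a random choice.

The results are structural rather than practical. Our exponent is small, we do not determine the best one, and we claim no gain in speed over methods that first replace $T_k$ by $(I+T_k)/2$.

## 2. Preliminaries

We use the demiclosedness principle: if $T$ is nonexpansive, $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$, then $Ty=y$. We also need four known results.

**Lemma 2.1** (see [4]). *If $0\le t\le\|B\|^{-1}$, then $\|I-tB\|\le1-t\bar\gamma$.*

**Lemma 2.2** (see [16]). *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+s_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\sum|s_n|<\infty$. Then $a_n\to0$.*

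A bifunction $F$ satisfies the *standard conditions* if $F(x,x)=0$, $F(x,y)+F(y,x)\le0$, $\limsup_{t\downarrow0}F(tu+(1-t)x,y)\le F(x,y)$, and $F(x,\cdot)$ is convex and lower semicontinuous, for all $x,y,u\in H$.

**Lemma 2.3** (see [17]). *Under the standard conditions, for $r>0$ and $x\in H$ there is exactly one $u=Q_rx$ with $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y$. The mapping $Q_r$ is firmly nonexpansive and $\operatorname{Fix}(Q_r)=EP(F)$.*

The definition gives $Q_sx=Q_r\big(\frac rsx+(1-\frac rs)Q_sx\big)$. Hence
$$\|Q_rx-Q_sx\|\le\|x-Q_sx\|,\qquad 0<r\le s. \tag{2.1}$$

**Lemma 2.4** (see [18, Theorem 8.2]). *For every $q\ge1$, the Margulis–Gabber–Galil graph is an explicit 8-regular multigraph on $q^2$ vertices whose adjacency operator has norm at most $5\sqrt2$ on functions of mean zero.*

**Definition 2.5.** Let $T$ be nonexpansive and $p\in\operatorname{Fix}(T)$. For a linear operator $D$ with $\|D\|\le1$, put
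$$d_T(x)=\|x-p\|^2-\|Tx-p\|^2,\qquad \rho_T(x)=\|Tx-p-D(x-p)\| .$$
We call $T$ *rigid at $p$* if $D$ can be chosen so that $\rho_T(x_n)\to0$ whenever $\{x_n\}$ is bounded and $d_T(x_n)\to0$. We call it *$(K,R)$-rigid at $p$* if $D$ can be chosen so that
$$\rho_T(x)\le K\,(R\,d_T(x))^{1/3}\quad\text{for }\|x-p\|\le R.$$
A family is *rigid* if it has a common fixed point at which all its members are rigid.

**Lemma 2.6.** *Let $S$ and $T$ be nonexpansive mappings that fix $p$.*

1. *If $T$ is averaged with constant $a$, then it is rigid at $p$, and $(\sqrt{a/(1-a)},R)$-rigid for every $R$.*
2. *If $T$ is Fréchet differentiable at $p$, then it is rigid at $p$. If also $\|T(p+h)-p-T'(p)h\|\le\ell\|h\|^2$ for $\|h\|\le R$, then it is $(1+\ell R,R)$-rigid.*
3. *If $S$ and $T$ are rigid at $p$, so is $ST$.*

*Proof.* We may assume $p=0$.

(1) Take $D=I$. Then $\rho_T(x)^2\le\frac a{1-a}d_T(x)$, and $d_T(x)\le R^2$ when $\|x\|\le R$.

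(2) For $0<t\le1$,
$$\|T(tx)-tTx\|^2=t\|T(tx)-Tx\|^2+(1-t)\|T(tx)\|^2-t(1-t)\|Tx\|^2\le t(1-t)d_T(x).$$
With $D=T'(0)$, it follows that
$$\rho_T(x)\le\sqrt{d_T(x)/t}+\|T(tx)-tDx\|/t .$$
The last term tends to $0$ with $t$, uniformly on bounded sets, which proves rigidity. Under the second hypothesis that term is at most $\ell tR^2$. Choose $t=(d_T(x)/R^2)^{1/3}$, or let $t\to0$ if $d_T(x)=0$.

(3) Use the product of the two linear operators. Then $d_{ST}(x)=d_T(x)+d_S(Tx)$ and $\rho_{ST}(x)\le\rho_T(x)+\rho_S(Tx)$. ∎

Let the index set $\Lambda$ be $\{1,\dots,m\}$ or $\mathbb N$. We call its elements *letters*. An *order* is a sequence $w$ of letters, and a *factor* of $w$ is a finite word formed by consecutive terms. The order is *tight* if
$$\lim_{j\to\infty}\ \limsup_{N\to\infty}\ \sup_n\frac1N\#\{i:\ n\le i<n+N,\ w_i>j\}=0 .$$
Every order on a finite index set is tight.

**Definition 2.7.** An *orthogonal orbit* along a word $v=v_1\cdots v_L$ consists of orthogonal operators $U_j$ $(j\in\Lambda)$ on a real Hilbert space and *states* $\phi_1,\dots,\phi_{L+1}$ with $\|\phi_1\|\le1$ and $\phi_{i+1}=U_{v_i}\phi_i$. Its mean is $\bar\phi=L^{-1}\sum_{i=1}^L\phi_i$. The *discrepancy* of $v$ at the letter $k$ is
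$$\delta_k(v)=\sup\Big\{\|U_k\bar\phi-\bar\phi\|+\operatorname{dist}\big(\bar\phi,\operatorname{conv}\{\phi_i:v_i=k\}\big)\Big\}\le4,$$
the supremum being over all orthogonal orbits. If $k$ does not occur in $v$, we put $\delta_k(v)=4$. Finally, $\delta_k(w,L)$ is the supremum of $\delta_k(v)$ over the factors of $w$ of length $L$.

**Lemma 2.8.** *Suppose that $k$ occurs in $v$. Let $\|\phi_1\|\le1$ and $\phi_{i+1}=D_{v_i}\phi_i$, where the $D_j$ are linear and $\|D_j\|\le1$. There is a probability vector $\mu$, supported on $\{i:v_i=k\}$, such that both $\sum\mu_i\phi_i$ and $\sum\mu_i\phi_{i+1}$ lie within $\delta_k(v)$ of $\bar\phi$.*

*Proof.* For orthogonal operators, let $\sum\mu_i\phi_i$ be the point of the convex hull nearest to $\bar\phi$, and note that $\sum\mu_i\phi_{i+1}=U_k\sum\mu_i\phi_i$.

In general, use the standard dilation by the linear isometries
$$V_j(x,y_1,y_2,\dots)=\big(D_jx,(I-D_j^*D_j)^{1/2}x,y_1,y_2,\dots\big)$$
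of $\ell^2(H)$. The orbit of $(\phi_1,0,0,\dots)$ spans a finite-dimensional space $E$. Restrict $V_j$ to the span of the states at which $j$ is applied, and extend this restriction to an orthogonal operator of $E$. The orbit is thus an orthogonal orbit. Apply the first case and project onto the first coordinate. ∎

The next lemma passes to nonlinear mappings. Testing nonexpansiveness at the mean is the device used in proofs of Baillon's theorem.

**Lemma 2.9.** *Let the $T_j$ be nonexpansive with $T_j0=0$, and let the $D_j$ be linear with $\|D_j\|\le1$. Let $v$ be a factor of $w$ of length $N$, and let $x_1,\dots,x_{N+1}$ lie in the unit ball. Denote by $\bar x,\bar e,\bar\rho,\bar d$ the averages over $1\le i\le N$ of*
$$x_i,\qquad e_i=\|x_{i+1}-T_{v_i}x_i\|,\qquad\rho_i=\|T_{v_i}x_i-D_{v_i}x_i\|,\qquad d_i=\|x_i\|^2-\|T_{v_i}x_i\|^2 .$$
*Then $\bar d\le 1/N+2\bar e$, and for all $k$ and $L$,*
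$$\|\bar x-T_k\bar x\|^2\le4\delta_k(w,L)+10L\,(\bar e+\bar\rho+1/N). \tag{2.2}$$

*Proof.* The first claim follows by summing $d_i\le\|x_i\|^2-\|x_{i+1}\|^2+2e_i$.

For (2.2), we may assume $\delta:=\delta_k(w,L)<1$, so that $k$ occurs in every factor of length $L$. Put $y=\bar x$ and consider the affine function
$$g(x)=\|x-T_ky\|^2-\|x-y\|^2=\|T_ky\|^2-\|y\|^2-2\langle x,T_ky\rangle+2\langle x,y\rangle .$$
If $v_i=k$, expanding $\|T_kx_i-T_ky\|^2\le\|x_i-y\|^2$ gives
$$\|T_ky\|^2-\|y\|^2-2\langle T_kx_i,T_ky\rangle+2\langle x_i,y\rangle\le d_i. \tag{2.3}$$

Cut $\{1,\dots,N\}$ into intervals of length $L$ and a shorter remainder. For one such interval $P$, let $x_P$ be the mean of the $x_i$ on $P$, and let $s_P=\sum_{i\in P}(e_i+\rho_i)$. The linear orbit $\phi_{i+1}=D_{v_i}\phi_i$ that starts from the first $x_i$ in $P$ satisfies
$$\|\phi_i-x_i\|\le s_P,\qquad\|\phi_{i+1}-T_{v_i}x_i\|\le s_P\qquad(i\in P).$$
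By Lemma 2.8 there is a probability vector $\mu$ on the occurrences of $k$ in $P$ such that $\sum\mu_ix_i$ and $\sum\mu_iT_kx_i$ lie within $\delta+2s_P$ of $x_P$. Averaging (2.3) with respect to $\mu$ yields
$$g(x_P)\le\sum_{i\in P}d_i+4\delta+8s_P .$$
On the remainder we use $g(x_i)\le4$. Since $g$ is affine,
$$\|\bar x-T_k\bar x\|^2=g(\bar x)\le L\bar d+4\delta+8L(\bar e+\bar\rho)+4L/N .$$
The bound on $\bar d$ now gives (2.2). ∎

## 3. Main Results

We call an order *universal* if, for every $H$, every rigid family $\{T_k\}_{k\in\Lambda}$, all $f,B,\gamma$ as in Section 1, every admissible $\{\alpha_n\}$ and every $x_1$, the sequence (1.3) converges strongly to the viscosity point of $\Omega=\bigcap_k\operatorname{Fix}(T_k)$.

We first show that small discrepancy suffices. Write $\bar x_{n,N}=N^{-1}\sum_{i=n}^{n+N-1}x_i$.

**Proposition 3.1.** *Let $w$ be tight, with $\lim_L\delta_k(w,L)=0$ for every $k$. Let $\{T_k\}$ be a rigid family and let $z$ be the viscosity point of $\Omega$.*

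1. *If $\{x_n\}$ is bounded and $\sup_nN^{-1}\sum_{i=n}^{n+N-1}\|x_{i+1}-T_{w_i}x_i\|\to0$ as $N\to\infty$, then $\sup_n\|\bar x_{n,N}-T_k\bar x_{n,N}\|\to0$ for every $k$.*
2. *Let $\{\alpha_n\}$ be admissible and $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)q_n$, where*
$$\|q_n-T_{w_n}x_n\|^2\le\|x_n-z\|^2-\|q_n-z\|^2. \tag{3.1}$$
*Then $x_n\to z$. In particular, $w$ is universal.*

*Proof.* (1) After translating and rescaling, the family is rigid at $0$ and $\|x_n\|\le1$. Apply Lemma 2.9 to the interval $[n,n+N)$. As $N\to\infty$, both $\bar e$ and $\bar d$ tend to $0$ uniformly in $n$.

Given $\varepsilon>0$, tightness provides $j$ such that letters greater than $j$ have frequency at most $\varepsilon$ in all long intervals. Rigidity of $T_1,\dots,T_j$ provides $\tau>0$ such that $\rho_i\le\varepsilon$ whenever $w_i\le j$ and $d_i\le\tau$. Since $\rho_i\le2$ always, we get $\bar\rho\le3\varepsilon+2\bar d/\tau$ for large $N$. Thus $\bar\rho\to0$ uniformly in $n$. Now let $N\to\infty$ and then $L\to\infty$ in (2.2).

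(2) Put $\kappa=\bar\gamma-\gamma\beta$, $t_n=\kappa\alpha_n$, $h=\gamma f(z)-Bz$ and $a_n=\|x_n-z\|^2$. By (3.1), $\|q_n-z\|\le\|x_n-z\|$. So Lemma 2.1 gives, for large $n$,
$$\|x_{n+1}-z-\alpha_nh\|\le(1-t_n)\|x_n-z\| .$$
Hence $\{x_n\}$ and $\{q_n\}$ are bounded, $x_{n+1}-q_n\to0$, and
$$a_{n+1}\le(1-t_n)a_n+t_nb_n,\qquad b_n=2\kappa^{-1}\langle h,x_{n+1}-z\rangle . \tag{3.2}$$

By (3.1), $\|q_n-T_{w_n}x_n\|^2\le a_n-a_{n+1}+o(1)$. Summation and the Cauchy–Schwarz inequality show that (1) applies. By demiclosedness, whenever $N_j\to\infty$, every weak cluster point of a sequence $\bar x_{n_j,N_j}$ lies in $\Omega$. In view of (1.1), for each $\varepsilon>0$ there is therefore $N$ such that
$$\bar b_n:=\frac1N\sum_{j=0}^{N-1}b_{n+j}\le\varepsilon\quad\text{for all }n.$$

We have $b_n=\bar b_n+c_n-c_{n+1}$ with the bounded sequence $c_n=\sum_{j=0}^{N-1}\big(1-\frac{j+1}N\big)b_{n+j}$. For $a_n'=a_n+t_nc_n-2\varepsilon$, inequality (3.2) becomes
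$$a'_{n+1}\le(1-t_n)a_n'+t_n(\bar b_n+t_nc_n-2\varepsilon)+(t_{n+1}-t_n)c_{n+1}.$$
The middle term is eventually nonpositive and the last is absolutely summable. Lemma 2.2, applied to $\max\{a_n',0\}$, gives $\limsup a_n\le2\varepsilon$. Thus $x_n\to z$. The choice $q_n=T_{w_n}x_n$ satisfies (3.1), so $w$ is universal. ∎

The condition is also necessary, and orthogonal operators already detect this.

**Theorem 3.2.** *For a tight order $w$ the following are equivalent.*

1. *$w$ is universal.*
2. *For all orthogonal operators $U_k$ on a separable Hilbert space, all $u$ and $x_1$, and every nonincreasing admissible $\{\alpha_n\}$, the sequence $x_{n+1}=\alpha_nu+(1-\alpha_n)U_{w_n}x_n$ converges strongly to the projection of $u$ onto $\bigcap_k\operatorname{Fix}(U_k)$.*
3. *$\lim_L\delta_k(w,L)=0$ for every $k\in\Lambda$.*

*Proof.* Linear mappings are rigid, so (1) implies (2). Proposition 3.1 shows that (3) implies (1). Assume (2).

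*Step 1: a mean ergodic property.* Call a word *recurrent* if it occurs infinitely often in $w$. Let the $U_k$ be as in (2), and let $u$ be a unit vector orthogonal to their common fixed space. We claim that
$$\lim_{L\to\infty}\ \sup_{v\text{ recurrent},\,|v|=L}\Big\|\frac1L\sum_{j=1}^L(U_{v_j}\cdots U_{v_1})^{-1}u\Big\|=0. \tag{3.3}$$
Put $G_n=U_{w_{n-1}}\cdots U_{w_1}$, $y_n=G_{n+1}^{-1}u$ and $\xi_n=G_n^{-1}x_n$, with $x_1=0$. The iteration reads $\xi_{n+1}=\alpha_ny_n+(1-\alpha_n)\xi_n$. Let $\xi^t_n$ be its solution for the constant parameter $t\in(0,1)$.

Suppose that, for some $\varepsilon>0$, we had $\limsup_n\|\xi_n^t\|>\varepsilon$ for every $t$. With a constant parameter, the influence of the initial value decays geometrically. So for $j=2,3,\dots$ in turn, we could keep $\alpha_n=1/j$ for at least $j$ steps and until $\|\xi_n\|>\varepsilon$. This contradicts (2). Hence $\inf_t\limsup_n\|\xi_n^t\|=0$.

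Since $y_n=\xi_n^t+(\xi^t_{n+1}-\xi_n^t)/t$,
$$\limsup_n\Big\|\frac1L\sum_{i=n}^{n+L-1}y_i\Big\|\le\limsup_n\|\xi_n^t\|+\frac2{tL}.$$
The norm on the left is the norm in (3.3) for $v=w_n\cdots w_{n+L-1}$. This proves (3.3).

*Step 2: stationary orbits.* Let $\sigma$ be the left shift on $\Lambda^{\mathbb Z}$. Let $\nu$ be an invariant probability measure under which only recurrent words have positive probability. A *section* for orthogonal operators $U_k$ on a separable space is a bounded measurable function $\phi$ with $\phi(\sigma\omega)=U_{\omega_0}\phi(\omega)$ almost everywhere. For $u$ as in Step 1, invariance and (3.3) give
$$\Big\langle u,\int\phi\,d\nu\Big\rangle=\int\Big\langle\frac1L\sum_{j=0}^{L-1}(U_{\omega_j}\cdots U_{\omega_0})^{-1}u,\phi(\omega)\Big\rangle d\nu\longrightarrow0 .$$
Therefore:

(a) *The integral of a section is fixed by every $U_k$.*

Apply (a) to the sections $\phi^{\otimes d}$ for the operators $U_k^{\otimes d}$. The law $\pi$ of $\phi$ and its image under $U_k$ then have the same moments. Both have bounded support, so they have the same characteristic functional. Thus $\pi$ is invariant under every $U_k$. We deduce:

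(b) *There are no unit vector $u$, letter $k$ and $\varepsilon>0$ such that $\langle u,\phi\rangle\le\langle u,\int\phi\,d\nu\rangle-\varepsilon$ almost everywhere on $\{\omega_0=k\}$.*

Suppose otherwise. The set $Y=\{y:\langle u,y\rangle\ge\langle u,\int\phi\,d\nu\rangle\}$ has $\pi(Y)>0$. Let $\Phi(\omega)\in L^2(\pi)$ be the indicator of the open ball with centre $\phi(\omega)$ and radius $\varepsilon$. Then $\Phi$ is a section for the orthogonal operators $\hat U_jg=g\circ U_j^{-1}$.

For almost every $\omega$ with $\omega_0=k$, the function $\Phi(\omega)$ vanishes on $Y$. So $\Phi$ remains a section if $\hat U_k$ is replaced by $\hat U_kR_Y$, where $R_Y$ is multiplication by $1-2\cdot\mathbf 1_Y$. By (a), $g=\int\Phi\,d\nu$ satisfies $\hat U_kR_Yg=g=\hat U_kg$, so $g=0$ almost everywhere on $Y$. But $g(y)$ is the $\pi$-measure of the open $\varepsilon$-ball about $y$, which is positive for $\pi$-almost every $y$ by separability. This proves (b).

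*Step 3: passage to a limit.* We use a form of Furstenberg's correspondence principle. Suppose that (3) fails for $k$. Then there are $\varepsilon>0$, factors $v^s$ of lengths $L_s\to\infty$, and orthogonal orbits $(U_j^s,\phi_i^s)$ along them, such that one of the following holds for all $s$:

- (A) $\|U_k^s\bar\phi^s-\bar\phi^s\|\ge\varepsilon$;
- (B) there is a unit vector $u^s$ with $\langle u^s,\phi_i^s\rangle\le\langle u^s,\bar\phi^s\rangle-\varepsilon$ whenever $v_i^s=k$.

Case (B) comes from separating $\bar\phi^s$ from the convex hull. It includes the case in which $k$ does not occur.

Take the Hilbert space ultraproduct along a free ultrafilter, with orthogonal operators $U_j=(U_j^s)_s$ and, in case (B), the vector $u=(u^s)_s$. For a cylinder $C$ that prescribes the coordinates in a finite interval, let $I_s(C)$ be the set of positions $i$ such that $v^s$, read with origin at $i$, matches $C$. Define, along the ultrafilter,
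$$\nu(C)=\lim_s\frac{|I_s(C)|}{L_s},\qquad \mathbf m(C)=\Big(\frac1{L_s}\sum_{i\in I_s(C)}\phi_i^s\Big)_s .$$
By tightness, both are countably additive when one further coordinate is prescribed. So $\nu$ extends to an invariant probability measure, and every word of positive probability is recurrent.

The vectors $\mathbf m(C)$ and $u$ lie in a separable closed subspace invariant under all $U_j^{\pm1}$, and $\|\mathbf m(C)\|\le\nu(C)$. By martingale convergence for the ratios $\mathbf m(C)/\nu(C)$, there is a bounded function $\phi$ with $\int_C\phi\,d\nu=\mathbf m(C)$ for all $C$. If $C\subset\{\omega_0=j\}$, then $\mathbf m(\sigma C)=U_j\mathbf m(C)$. Hence $\phi$ is a section, and $\int\phi\,d\nu=(\bar\phi^s)_s$. Now (A) contradicts (a), and (B) contradicts (b). ∎

It remains to produce an order of small discrepancy. The key is a short word in which the state of an orthogonal orbit is almost uncorrelated with the next letter.

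**Lemma 3.3.** *Let $m\ge4$ be a power of 4, let $h\ge1$ be an integer, and put $\eta=\big(2m(3/4)^h\big)^{1/2}$. There is an explicit word $Z$ of length $m2^{43h}$ on $m$ letters, all equally frequent, such that every orthogonal orbit along $Z$ satisfies*
$$\|\bar\phi^{\,k}-\bar\phi\|\le\eta,\qquad\|U_k\bar\phi-\bar\phi\|\le3\eta$$
*for every letter $k$. Here $\bar\phi^{\,k}$ is the mean of the states at which $k$ is applied.*

*Proof.* Let $\Sigma_0$ be the alphabet. Given $\Sigma_j$, whose size is a power of 4, place the graph of Lemma 2.4 on it. Let $\Sigma_{j+1}$ be the set of walks of length 14 in this graph, so that $|\Sigma_{j+1}|=2^{42}|\Sigma_j|$.

If $s$ is uniform on $\Sigma_{j+1}$, its endpoints $s',s''$ are uniform on $\Sigma_j$. Since $(5\sqrt2/8)^{14}<1/5$, Hilbert-valued functions $g_1,g_2$ of mean zero satisfy
$$|\mathbb E\langle g_1(s'),g_2(s'')\rangle|\le\tfrac15\|g_1\|_2\|g_2\|_2 .$$
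Let $g$ be a function of $s$ of mean zero, with conditional expectations $g',g''$ given $s',s''$ respectively. Then
$$\|g'\|_2^2+\|g''\|_2^2=\mathbb E\langle g,g'+g''\rangle\le\|g\|_2\Big(\tfrac65\big(\|g'\|_2^2+\|g''\|_2^2\big)\Big)^{1/2},$$
and so
$$\|g'\|_2^2+\|g''\|_2^2\le\tfrac65\|g\|_2^2. \tag{3.4}$$

Following [12], define $W(s)=s$ on $\Sigma_0$ and $W(s)=W(s')W(s'')$ on $\Sigma_{j+1}$. Let $Z$ be the concatenation of all the words $W(s)$, $s\in\Sigma_h$.

Fix an orthogonal orbit along $Z$ and let $s$ be uniform on $\Sigma_h$. For $0\le t\le2^h$, let $\psi_t$ be the state after $t$ letters of the block $W(s)$. Each dyadic interval $P\subset[0,2^h]$ of length $2^j$ carries the subword $W(s_P)$, where $s_P$ is uniform on $\Sigma_j$. The halves $P',P''$ of $P$ correspond to the two endpoints of $s_P$. Put
$$m_t=\|\mathbb E\psi_t\|^2,\qquad E_P=\mathbb E\big\|\mathbb E[\psi_t\mid s_P]\big\|^2\quad(t\in P\cap\mathbb Z).$$
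The number $E_P$ does not depend on the choice of $t$ in the closed interval $P$, because $s_P$ determines all the orthogonal operators applied within $P$. Also $m_t\le E_P\le1$ for $t\in P$. For $P=[a,b]$, define
$$X_P=2E_P-m_a-m_b\ge0 .$$

Let $P$ have length at least 2 and midpoint $t$. Applying (3.4) to $\mathbb E[\psi_t\mid s_P]-\mathbb E\psi_t$ gives
$$E_{P'}+E_{P''}-2m_t\le\tfrac65(E_P-m_t). \tag{3.5}$$
Since $E_{P'}\ge m_a$ and $E_{P''}\ge m_b$, it follows that
$$\tfrac45(E_P-m_t)\le2E_P-E_{P'}-E_{P''}\le X_P .$$
Using (3.5) once more,
$$X_{P'}+X_{P''}-X_P=2(E_{P'}+E_{P''}-E_P-m_t)\le\tfrac25(E_P-m_t)\le\tfrac12X_P .$$
Thus each subdivision doubles the number of intervals but multiplies $\sum X_P$ by at most $3/2$. The average of $X_P$ over the $2^h$ unit intervals is therefore at most $2(3/4)^h$.

For $P=[t-1,t]$, the variable $s_P$ is the $t$-th letter of the block, and
$$X_P=\frac1m\sum_k\Big(\|\mathbb E[\psi_{t-1}\mid s_P=k]-\mathbb E\psi_{t-1}\|^2+\|\mathbb E[\psi_t\mid s_P=k]-\mathbb E\psi_t\|^2\Big).$$
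Average over $t$ and use convexity. Every letter has probability $1/m$ at every $t$, so we obtain
$$\|\bar\phi^{\,k}-\bar\phi\|\le\eta,\qquad\|U_k\bar\phi^{\,k}-\bar\phi^+\|\le\eta,$$
where $\bar\phi^+$ is the mean of $\phi_2,\dots,\phi_{|Z|+1}$. Finally $\|\bar\phi^+-\bar\phi\|\le2/|Z|\le\eta$, which gives the second estimate. ∎

**Theorem 3.4.** *There are an explicit tight order $w$ on $\mathbb N$ and absolute constants $C>0$ and $c\in(0,1)$ such that*
$$\delta_k(w,L)\le C\,k\,L^{-c}\qquad\text{for all }k,L\ge1 .$$

*Proof.* Start with the two-letter word $V_0=1\,1$. Given $V_r$, of length $L_r$, let $m_r$ be the least power of 4 exceeding $L_r$. Take the word $Z$ of Lemma 3.3 on $\{0,\dots,m_r-1\}$, with the least $h$ for which $\eta\le L_r^{-2}$, and rename its letters so that it ends in $0$. Obtain $V_{r+1}$ from $Z$ by the substitution
$$0\mapsto V_r,\qquad k\mapsto V_r\,k\quad(1\le k<m_r).$$
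We call the appended letters *spacers*. Since $h=O(\log L_r)$, we have $4L_r\le L_{r+1}\le L_r^b$ for an absolute constant $b>1$. By induction, all letters of $V_r$ are smaller than $m_r$.

Each $V_{r+1}$ begins and ends with $V_r$. So the $V_r$ are prefixes of one order $w$, and for every $r$ this order consists of copies of $V_r$ separated by at most one letter. Letters $k\ge m_r$ occur only between these copies, so $w$ is tight.

We claim that
$$\delta_k(V_{r+1})\le23/L_r\qquad(k\le L_r). \tag{3.6}$$
Consider an orthogonal orbit along $V_{r+1}$, and let $G$ be the product of the operators along $V_r$. The states at the beginnings of the substituted blocks form an orthogonal orbit $\psi$ along $Z$, for the operators $G$ and $U_kG$. By Lemma 3.3 these operators move $\bar\psi$ by at most $3\eta$. Therefore
$$\|U_k\bar\psi-\bar\psi\|\le6\eta\qquad(1\le k<m_r).$$

The mean of the states at any fixed position within the copies of $V_r$ is the image of $\bar\psi$ under fewer than $L_r$ of these $U_k$. It thus lies within $6\eta L_r$ of $\bar\psi$. The mean of the states at which the spacer $k$ is applied is $G\bar\psi^{\,k}$, which lies within $4\eta$ of $\bar\psi$. The overall mean $\bar\phi$ is a convex combination of all these means, so $\|\bar\phi-\bar\psi\|\le6\eta L_r$. Consequently
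$$\delta_k(V_{r+1})\le(6\eta+12\eta L_r)+(4\eta+6\eta L_r)\le23\eta L_r,$$
which proves (3.6).

Now let $v$ be a factor of length $L\ge L_1^2$, and choose $r\ge1$ with $L_r^2\le L<L_{r+1}^2$. The fraction of $v$ outside complete copies of $V_r$ is at most $3/L_r<1$. So the mean of an orbit along $v$ is within $6/L_r$ of the average of its means over these copies. The function
$$y\mapsto\|U_ky-y\|+\operatorname{dist}\big(y,\operatorname{conv}\{\phi_i:v_i=k\}\big)$$
is convex and 3-Lipschitz. By (3.6), $\delta_k(v)\le41/L_{r-1}$ for $k\le L_{r-1}$. Since $\delta_k(v)\le4$ always, we get $\delta_k(v)\le41k/L_{r-1}$ for every $k$. As $L<L_{r-1}^{2b^2}$, the theorem follows with $c=1/(2b^2)$, after enlarging $C$ to cover $L<L_1^2$. ∎

We can now state the main theorem. It covers finite families as well, by repeating one of the mappings.

**Theorem 3.5.** *Let $w$ be the order of Theorem 3.4. Let $T_1,T_2,\dots$ be nonexpansive mappings of $H$ with a common fixed point $p$, and let $\Omega=\bigcap_k\operatorname{Fix}(T_k)$. Suppose that each $T_k$ is rigid at $p$, for example averaged or Fréchet differentiable at $p$. Write $\bar x_N=N^{-1}\sum_{n=1}^Nx_n$.*

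1. *For every admissible $\{\alpha_n\}$, the sequence (1.3) converges strongly to the viscosity point of $\Omega$.*
2. *If $x_{n+1}=T_{w_n}x_n$, then $\bar x_N$ converges weakly to a point of $\Omega$.*
3. *Suppose that all $T_k$ are $(K,R)$-rigid at $p$. Let $\{x_n\}$ be any sequence with $\|x_n-p\|\le R$, and put*
$$\varepsilon_N=\frac1N+\frac1{NR}\sum_{n=1}^N\|x_{n+1}-T_{w_n}x_n\| .$$
*Then, with an absolute constant $C'$ and for all $k$ and $N$,*
$$\|\bar x_N-T_k\bar x_N\|\le C'R\sqrt{k+K}\;\varepsilon_N^{\,c/12}.$$

For the orbit in (2) we have $\varepsilon_N=1/N$. For (1.3) with $\alpha_n=O(1/n)$ we have $\varepsilon_N=O(N^{-1}\log N)$.

*Proof.* Assertion (1) follows from Theorem 3.4 and Proposition 3.1.

For (2), Proposition 3.1(1) and demiclosedness show that all weak cluster points of the bounded sequence $\bar x_N$ lie in $\Omega$. Let $y,y'$ be two of them. The sequences $\|x_n-y\|$ and $\|x_n-y'\|$ are nonincreasing, so $\langle x_n,y-y'\rangle$ converges. Its limit equals both $\langle y,y-y'\rangle$ and $\langle y',y-y'\rangle$, whence $y=y'$.

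For (3), normalize $p=0$ and $R=1$. We may assume $\varepsilon:=\varepsilon_N\le1$. In Lemma 2.9 we have $\bar d\le2\varepsilon$, so concavity gives $\bar\rho\le2K\varepsilon^{1/3}$. Taking $L=\lceil\varepsilon^{-1/6}\rceil$ in (2.2) yields
$$\|\bar x_N-T_k\bar x_N\|^2\le4Ck\,\varepsilon^{c/6}+20\varepsilon^{5/6}+40K\varepsilon^{1/6}.\qquad∎$$

The next proposition shows what cannot be improved. For a word $v$, let $\Delta(v)$ be the supremum of $\max_{k=1,2}\|U_k\bar\phi-\bar\phi\|$ over the orthogonal orbits along $v$.

**Proposition 3.6.** *Let $\Lambda$ have at least two letters.*

1. *There is a nonexpansive family on $\mathbb R^2$ with $\Omega=\{0\}$, together with $f,B,\gamma,x_1$, such that (1.3) converges to $0$ for no order and no $\{\alpha_n\}\subset[0,1]$.*
2. *If $\#\{i\le n:w_i=1\}-\theta n$ is bounded for some $\theta$, then $w$ is not universal. In particular, no eventually periodic order is universal.*
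3. *Every word $v$ of length $L$ has $\Delta(v)\ge(2L)^{-1/2}$. If $L$ is large, $\ell=\lceil3\log_2L\rceil$, and $v$ is uniformly random in $\{1,2\}^L$, then $\Delta(v)\ge\frac1{4\ell}-\frac{8\ell}L$ with probability at least $1-1/L$.*
4. *For no order do the iterates $x_{n+1}=\frac1{n+1}u+\frac n{n+1}T_{w_n}x_n$, $x_1=u$, have residuals $\max_{k=1,2}\|x_n-T_kx_n\|$ that tend to $0$ uniformly over linear isometries $T_k$ and unit vectors $u$.*

*Proof.* In (1) and (2), take $B=I$, $\gamma=1$, $f\equiv u$ and $x_1=u$.

(1) Let $T_1x=\|x\|e_1$, $T_kx=\|x\|e_2$ for $k\ge2$, and $u=e_1+e_2$. One coordinate of $x_{n+1}$ equals $\alpha_n+(1-\alpha_n)\|x_n\|$. Hence $\|x_n\|\ge1$ for all $n$.

(2) On $\mathbb C$, let $T_1$ be multiplication by $e^{is(1-\theta)}$ and let the other $T_k$ be multiplication by $e^{-is\theta}$. Take $u=1$. For small $s>0$ we have $\Omega=\{0\}$, and the product of the multipliers along any factor has real part at least $1/2$. Each $x_n$ is a convex combination of such products.

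(3) On $\mathbb R^{L+1}$, with indices taken cyclically, let $U_ke_i=e_{i+1}$ if $i\le L$ and $v_i=k$, and let $U_ke_i=-e_{i+1}$ otherwise. The orbit of $e_1$ is $\phi_i=e_i$. One of $k=1,2$ differs from at least $L/2$ letters of $v$. Each of these gives a coordinate of $U_k\bar\phi-\bar\phi$ of modulus at least $1/L$. This proves the first claim.

For the second, cut $v$ into blocks of length $2\ell$ and a shorter remainder. With probability at least $1-L^22^{-\ell}\ge1-1/L$, all the half-blocks are distinct. Take orthonormal vectors $e_s$ $(0\le|s|\le\ell)$ and $e'_s$ $(1\le|s|<\ell)$ indexed by words, and put $e'_\emptyset=e_\emptyset$. Define the state after $j$ letters of a block to be $e_s$, with $s$ the part already read, if $j\le\ell$. If $j>\ell$, define it to be $e_s'$, with $s$ the part still to be read.

Each half of a block determines the other. So for each $k$ the transitions made by the letter $k$, together with $e_\emptyset\mapsto e_k$, form a well-defined injection on basis vectors. Extend it to a permutation $U_k$. The mean over the complete blocks has coordinate $1/(2\ell)$ at $e_\emptyset$, and coordinate at most $1/(4\ell)$ at one of $e_1,e_2$. The corresponding $U_k$ therefore moves this mean by at least $1/(4\ell)$. Including the remainder changes the mean by at most $4\ell/L$.

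(4) Fix $N\ge2$. Take orthonormal vectors $e_s$ indexed by finite words, put $u=e_\emptyset$, and define linear isometries by
$$T_ku=\sqrt{1-1/N}\,u+N^{-1/2}e_k,\qquad T_ke_s=e_{sk}\quad(s\ne\emptyset).$$
We have $x_{N+1}=\frac1{N+1}\sum_{l=0}^NT_{w_N}\cdots T_{w_{N-l+1}}u$. Since $(1-1/N)^{N/2}\ge1/2$, the coordinate of $x_{N+1}$ at the word $w_{N-j+1}\cdots w_N$ is at least $\frac{N-j+1}{2(N+1)\sqrt N}$ for $1\le j\le N$. For $k\ne w_N$, these coordinates of $T_kx_{N+1}$ vanish. Summing the squares gives $\|x_{N+1}-T_kx_{N+1}\|\ge1/4$. ∎

We return to the scheme (1.2). For smooth or averaged $S_k$, the order $w$ removes the summability conditions on $\{S_n\}$ and $\{r_n\}$. When $A$ is smooth, it also makes the step size $\lambda=2\alpha$ admissible.

**Corollary 3.7.** *Let $F$ satisfy the standard conditions, let $M$ be maximal monotone, let $A$ be $\alpha$-inverse-strongly monotone, and let $0<\lambda\le2\alpha$. Let $S_1=I,S_2,S_3,\dots$ be nonexpansive and let*
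$$p\in\Omega:=\bigcap_k\operatorname{Fix}(S_k)\cap EP(F)\cap I(A,M).$$
*Suppose that each $S_k$ is averaged or Fréchet differentiable at $p$. If $\lambda=2\alpha$, suppose also that $A$ is Fréchet differentiable at $p$. Let $\{\alpha_n\}$ be admissible and $\inf_nr_n>0$. Then the sequences $\{x_n\},\{u_n\},\{y_n\}$ generated by (1.2), with $S_{w_n}$ in place of $S_n$ and $w$ the order of Theorem 3.4, converge strongly to the viscosity point $z$ of $\Omega$.*

*Proof.* Put $r=\inf r_n$, $V=J_{M,\lambda}(I-\lambda A)$ and $T_k=S_kVQ_r$. The mapping $V$ is the composition of $x\mapsto x-\lambda(Ax-Ap)$ and $x\mapsto J_{M,\lambda}(x-\lambda Ap)$. Both are nonexpansive and fix $p$. The first is averaged or differentiable at $p$, and the second is averaged. By Lemma 2.6 the family $\{T_k\}$ is rigid.

If $x=T_1x$, then $\|x-p\|^2\le\|Q_rx-p\|^2\le\|x-p\|^2-\|x-Q_rx\|^2$. So $x=Q_rx=Vx$. Since $\operatorname{Fix}(V)=I(A,M)$, it follows that $\bigcap_k\operatorname{Fix}(T_k)=\Omega$.

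Let $q_n=S_{w_n}y_n$. By (2.1) and the firm nonexpansiveness of $Q_{r_n}$,
$$\|q_n-T_{w_n}x_n\|^2\le\|x_n-u_n\|^2\le\|x_n-z\|^2-\|u_n-z\|^2\le\|x_n-z\|^2-\|q_n-z\|^2 .$$
Proposition 3.1(2) gives $x_n\to z$. Finally, $\|y_n-z\|\le\|u_n-z\|\le\|x_n-z\|$. ∎

For linear mappings we obtain a quantitative mean ergodic theorem that is uniform over all families and all starting times.

**Corollary 3.8.** *Let $w,C,c$ be as in Theorem 3.4, and let $D_1,D_2,\dots$ be arbitrary linear operators on $H$ of norm at most 1. Then, for all $n,k,L\ge1$,*
$$\Big\|(I-D_k)\,\frac1L\sum_{j=0}^{L-1}D_{w_{n+j-1}}\cdots D_{w_n}\Big\|\le2C\,k\,L^{-c},$$
*where the term $j=0$ is the identity.*

*Proof.* If $k$ does not occur in $w_n\cdots w_{n+L-1}$, the right side is at least 8 and there is nothing to prove. Otherwise Lemma 2.8 gives a point $y$ such that $y$ and $D_ky$ both lie within $\delta_k(w,L)$ of $\bar\phi$. Hence $\|\bar\phi-D_k\bar\phi\|\le2\delta_k(w,L)$. ∎
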